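# Separator Size Determines the Memory Needed for Fast Marginal Inference on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction tree propagation can be run in space that is exponential only in the sizes of the separators. We prove that this space is necessary, unconditionally and for arbitrary randomised algorithms, when the input is read-only and all single-variable marginals are wanted in truly subquadratic time.

Consider pairwise models with $n$ variables of $K$ states, on graphs from any minor-closed class. Let $\theta$ be the least separator size for which the class has junction trees with vertices of bounded size. If $\theta$ is finite and such a tree is supplied, all marginals can be computed to inverse-polynomial accuracy in time $nK^{O(1)}$ with $K^\theta$ bits of memory. With $S$ bits, where $\log n\le S\ll\min(K^\theta,n)$, every algorithm needs time $n^2/S$ on some graphs of the class. Both bounds are up to polylogarithmic factors.

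We also show that a large vertex of high degree can require memory for all of its separators together, and not only for the largest.

## 1 Introduction

The junction tree algorithm finds the marginals of a graphical model by passing tables along the edges of a tree whose vertices are sets of variables. Hugin propagation [12] keeps a table for each vertex. Shafer-Shenoy propagation [15] keeps tables only for the separators, which can be far smaller. Pasteris [13] showed that essentially this smaller space suffices for a time that is almost linear in the total size of the tables. In this paper we ask whether any algorithm, of whatever kind, can be nearly as fast with substantially less space.

We show that the answer is no, and that it is no for every minor-closed class of graphs separately. Each class of bounded treewidth has a memory threshold, which is the size of a separator table in its best junction trees. Slightly above the threshold the time is almost linear in the number of variables. Slightly below it the time is at least almost quadratic.

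Many ways of trading time for space are known [4, 8, 9, 10]. In particular, Dechter and El Fattah [9] merge vertices of a junction tree in order to remove large separators. Our result shows that this merging, combined with checkpointing [4], attains the optimal exponent of memory.

Much less is known about lower bounds. The necessity of small treewidth for polynomial time rests on complexity assumptions [6]. The necessity of exponential space has been conjectured [2, 14], and proved for restricted forms of dynamic programming [7]. Deeds et al. [10] remark that none of the known space lower bounds applies to their sum-product queries. Our proof combines the method of Borodin and Cook [5] with a structure theorem of Geelen and Joeris [11]. The new step is to show that every obstruction to small separators can carry a full separator table of information from many inputs to many marginals.

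Section 2 fixes the notation and section 3 states the results. Section 4 outlines the lower bounds and section 5 proves them. Section 6 gives the matching architecture, and section 7 treats zeros and rounding.

## 2 Definitions

### 2.1 Miscellaneous

We write $[b]=\{1,\dots,b\}$, and $\mathcal P(X)$ for the power set of $X$. Logarithms are to base 2. The notation $\tilde O$ hides factors polylogarithmic in the size of the problem. Space is measured in bits.

### 2.2 Models

A *model* consists of variables with finitely many states, and *factors*, which are tables of non-negative integers indexed by the states of some of the variables. The product of the factors is assumed not to be identically zero, and $P$ denotes its normalisation.

We call the vertices of a graph $G$ its *variables*. A *$K$-state model on $G$* gives $K$ states to each variable, and has one factor for each variable and one for each edge.

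In a model with $n$ variables, an estimate $\hat p$ of a probability $p$ is *acceptable* if
$$p/2-n^{-3}\le\hat p\le 2p+n^{-3}.$$
Additive error $n^{-3}$ is acceptable, and so is error by a factor of 2.

### 2.3 Junction Trees

A *junction tree* $J$ is a rooted tree whose vertices are sets of variables, such that the vertices containing any given variable form a non-empty subtree. Each factor is assigned to a vertex containing its variables. For a junction tree of a graph, every edge must lie in some vertex. A *separator* is the intersection of two adjacent vertices. When a tree is given to an algorithm, it comes with parent, child and sibling pointers and with subtree sizes.

For Boolean variables we identify an assignment to a vertex $\Gamma$ with a subset of $\Gamma$, and define
$$\mathcal F(\Gamma)=\{\emptyset\}\cup\bigcup_{\Delta\text{ a separator at }\Gamma}\mathcal P(\Delta),\qquad \Lambda(J)=\max_\Gamma|\mathcal F(\Gamma)|,\qquad N(J)=\sum_\Gamma 2^{|\Gamma|}.$$

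### 2.4 Graph Classes

A class $\mathcal C$ of graphs is *minor-closed* if it is closed under deleting variables, deleting edges and contracting edges.

Its *separator number* $\theta(\mathcal C)$ is the least $s$ with the following property: for some $q$, every graph in $\mathcal C$ has a junction tree with separators of size at most $s$ and vertices of size at most $q$. If there is no such $s$ then $\theta(\mathcal C)=\infty$. By merging any vertex into a neighbour that contains it, we may assume that these trees have no more vertices than there are variables.

A *$(\theta;m)$-wheel* is specified by a non-empty tree $R$, a set $H$ of *hubs* with $2|R|+|H|=\theta$, a permutation $\pi$ of $R$, and a map $\psi:H\to R$. It consists of the hubs and $m$ disjoint copies of $R$, called *rungs*. Write $v_i$ for the copy of $v$ in rung $i$. Besides the edges within rungs, the wheel has the edges

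- $v_iv_{i+1}$ for $v\in R$ and $i<m$,
- $v_m\pi(v)_1$ for $v\in R$,
- $z\,\psi(z)_i$ for $z\in H$ and $i\le m$.

For instance, a cycle is a $(2;m)$-wheel and an ordinary wheel is a $(3;m)$-wheel. We write $B_{\theta,m}$ for the complete bipartite graph with $\theta$ hubs and $m$ leaves.

### 2.5 Programs

A deterministic *program* with space $S$ has at most $2^S$ memory states. At each step it may print estimates, each labelled by a variable and a state. It then reads one entry of one factor and changes its memory state according to the value read. These actions may depend arbitrarily on the memory state, the step number and the graph. Estimates may be printed in any order and cannot be read back. The *time* is the worst-case number of reads.

A randomised program is a distribution over deterministic ones. It must, with probability at least $2/3$ on each input, print an estimate for every variable and state, with all printed estimates meeting the required accuracy.

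Computation between reads is free. Lower bounds for programs therefore apply to random access machines with read-only input and $S$ bits of writable memory in total. Our upper bounds are for ordinary deterministic random access machines.

## 3 The Problem and Results

The problem is to estimate $P(v=a)$ for every variable $v$ and state $a$. Our main result is the following.

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class of graphs.*

*(a) Suppose that $\theta=\theta(\mathcal C)$ is finite, with vertex bound $q$. Given a $K$-state model with $O(\log n)$-bit entries on an $n$-variable graph in $\mathcal C$, and a junction tree meeting these bounds, all marginals can be computed to additive error $n^{-3}$ in time $\tilde O(nK^q)$ and space $\tilde O(K^\theta)$.*

*(b) For every integer $\theta$ with $1\le\theta\le\theta(\mathcal C)$ there are a constant $c>0$ and arbitrarily large graphs $G\in\mathcal C$ with the following property. Let $G$ have $n$ variables and let*
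$$\log n\le S\le \frac{c\,\min(K^\theta,n)}{\log^\theta n}.$$
*Every randomised program with space $S$ that gives acceptable estimates for all $K$-state models on $G$ with entries at most $n^4$ has time at least*
$$\frac{c\,n^2}{S\log^\theta n}.$$

**Corollary 2.** *Let $\mathcal C$ be minor-closed, $\sigma\ge0$ and $0<\gamma<1$. Consider $K$-state models on graphs in $\mathcal C$, with entries at most $n^4$, each graph being supplied with a junction tree of our choice. Acceptable estimates of all marginals can be computed in time $n^{1+\gamma}K^{O(1)}$ and space $\tilde O(K^\sigma)$ if and only if $\sigma\ge\theta(\mathcal C)$.*

*Proof.* Sufficiency is part (a). If $\sigma<\theta(\mathcal C)$, apply part (b) with $\theta=\lfloor\sigma\rfloor+1$ and $K=\lceil n^\varepsilon\rceil$. The time is at least $n^{2-\sigma\varepsilon-o(1)}$, which exceeds $n^{1+\gamma}K^{O(1)}$ when $\varepsilon$ is small. ∎

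Here are some examples of the threshold $K^{\theta(\mathcal C)}$:

- For paths (hidden Markov models) and for forests it is $K$.
- For graphs whose 2-connected components have at most 100 variables it is still $K$, although the treewidth can be 99.
- For cycles, outerplanar graphs and series-parallel graphs it is $K^2$.
- For graphs of treewidth at most $k$ it is $K^k$. The same is true of the much smaller class of graphs with a vertex cover of size $k$.

On a cycle, any one marginal can be found in time $\tilde O(nK^3)$ and space $\tilde O(K)$ by conditioning on its variable. Theorem 1 shows that this saving in space is lost when all marginals are wanted in almost linear time.

Part (a) follows from an architecture for the Boolean setting of [13], in which vertices may be large.

**Theorem 3.** *Let $J$ be a junction tree over Boolean variables, with $O(1)$ factors per vertex and entries of $O(\log N)$ bits, where $N=N(J)$. For any fixed $d$, the marginals of all variables and all separators can be computed to additive error $N^{-d}$ in time $\tilde O(N)$ and space $\tilde O(\Lambda(J))$.*

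Further factors can be placed on new leaves, in which case their scopes count as separators. The architectures of [13, 15] store all the messages in the tree, whereas $\Lambda(J)$ involves only the separators at a single vertex. One cannot go further and keep only the largest separator.

**Theorem 4.** *Let $|\Gamma|=w\ge1$ and let $\mathcal F\subseteq\mathcal P(\Gamma)$ be non-empty and closed under subsets. Let $J$ be the star with centre $\Gamma$ and a leaf $U\cup\{y_U\}$ for each $U\in\mathcal F$, where the $y_U$ are new variables, so that $\Lambda(J)=|\mathcal F|$. Consider Boolean models with one factor on each vertex of $J$ and entries in $\{0,1,2\}$. Every randomised program with space $S$ that finds all their single-variable marginals to additive error $2^{-w-4}$ has time at least*
$$2^{w-1}\left(\frac{\Lambda(J)}{2S+4w+8}-1\right).$$

For example, let $\mathcal F$ consist of the sets of size at most $w/5$. Then $N=\Theta(2^w)$, the largest separator table has $O(N^{0.2})$ entries, and $\Lambda(J)\ge N^{0.72}$ for large $w$. With space $\tilde O(\Lambda(J))$ the time is $\tilde O(N)$. With space $\tilde O(N^{0.2})$ it is $\Omega(N^{1.5})$.

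The lower bounds have two limits. They concern working memory smaller than the input, and they use the fact that many marginals are wanted. They do not settle the conjectures of [2, 14], which predict superpolynomial time for a single output.

## 4 Overview of the Lower Bounds

The proof of theorem 1(b) has three stages. The first identifies graphs that the class must contain.

**Theorem 5 (Geelen and Joeris [11]).** *For all $\theta\ge2$ and $m\ge3$ there is a $q$ such that every graph has at least one of the following: a junction tree with separators of size less than $\theta$ and vertices of size at most $q$; a $B_{\theta,m}$ minor; a $(\theta;m)$-wheel minor.*

The second stage proves a lower bound for the following operation. A *box* in $X=[b]^\theta$ is a product $E^1\times\dots\times E^\theta$ of subsets of $[b]$. Put $\kappa=|X|$.

**Operation 6.** *Boxes $E_1,\dots,E_M\subseteq X$ are fixed in advance. The input has a group of $g=\lfloor M/\kappa\rfloor$ bits for each point of $X$. A point is* marked *if its group contains a 1. It is promised that each group contains at most one 1 and that some point is marked. For each $j$, declare whether $E_j$ is* hit *(contains a marked point) or* missed.

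With $\kappa$ bits one can record the marked points in a single pass. We show that with somewhat fewer bits one must make about $M/\kappa$ passes.

The third stage performs operation 6 by inference on each graph in theorem 5, with only $2b+1$ states per variable. This gives $\kappa\approx K^\theta$.

Both theorem 1(b) and theorem 4 use the following form of the argument of Borodin and Cook [5]. We designate some of the possible outputs as *counted*, and call two outputs distinct if their labels differ.

**Lemma 7.** *Fix a distribution on inputs. Suppose that every decision tree of depth at most $h$, with outputs at its leaves, has probability at most $\varepsilon$ of giving $k$ distinct counted outputs that are all correct. Suppose that a deterministic program with space $S$ has probability at least $1/2$ of giving at least $Y\ge1$ distinct correct counted outputs. If $Y2^S\varepsilon<1/2$, then its time is at least $h(Y/k-1)$.*

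*Proof.* Otherwise the computation splits into fewer than $Y/k$ stages of at most $h$ reads each. On a successful input, some stage gives $k$ distinct correct counted outputs. A stage and a memory state at its start define a decision tree of depth at most $h$. There are at most $Y2^S$ such trees, so the probability of success is at most $Y2^S\varepsilon<1/2$. ∎

## 5 Details of the Lower Bounds

### 5.1 Hard Boxes

The use of sparse random inputs against a fixed set system is in the spirit of Abrahamson's bounds for Boolean products [1]. Here the sets must be boxes, because pairwise factors will test their coordinates separately.

**Lemma 8.** *Let $\ell=\lceil\log M\rceil+2$, and suppose that $S\ge\log M$ and $640\,\ell^\theta S\le\kappa\le M/4$. There are boxes $E_1,\dots,E_M$ such that every program with space $S$ that performs operation 6 with probability at least $2/3$ reads at least $M^2/(128\kappa)$ input bits.*

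*Proof.* For each $j$, choose $\ell$ independent uniform points of $X$ and let $E_j$ be the smallest box containing them. Then $|E_j|\le\ell^\theta$. A fixed set of at most $\kappa/2$ points contains $E_j$ with probability at most $2^{-\ell}\le 1/(4M)$. The probability that some such set contains $\kappa$ of the boxes is therefore at most $2^\kappa M^\kappa(4M)^{-\kappa}<1$. Fix the boxes so that

$$\text{any $\kappa$ of the boxes cover more than $\kappa/2$ points.}\tag{1}$$

Let $p=1/(40\ell^\theta)$. Mark each point independently with probability $p$. In the group of each marked point, set one uniformly chosen bit to 1. All other bits are 0.

Each box is hit with probability at most $1/40$. By Markov's inequality, more than half of the boxes are hit with probability at most $1/20$. The probability that no point is marked is at most $e^{-p\kappa}\le1/20$. We can therefore fix the random choices of the program so that, with probability greater than $1/2$, it correctly declares at least $M/2$ boxes to be missed. The declarations "missed" are the counted outputs.

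Let $h=\lfloor\kappa g/8\rfloor$, which is at least $M/32$. Take a decision tree of depth at most $h$ and condition on reaching a leaf that declares $\kappa$ boxes to be missed. The conditioning fixes some individual bits, so the groups remain independent. At most $2h/g\le\kappa/4$ groups have had more than half of their bits read. Consider any other group, with $r\le g/2$ bits read. Either a 1 has been seen, or its point is marked with conditional probability
$$\frac{p(1-r/g)}{1-pr/g}\ge\frac p2 .$$
By (1), the declared boxes contain at least $\kappa/4$ points with such groups. The declarations are hence all correct with probability at most
$$\varepsilon=(1-p/2)^{\kappa/4}\le e^{-p\kappa/8}\le e^{-2S}.$$
If a leaf declares more than $\kappa$ boxes to be missed, we test the first $\kappa$. This suffices in the proof of lemma 7, because on a successful input every declaration is correct.

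Since $(M/2)2^S\varepsilon<1/2$, lemma 7 gives time at least $h\,(M/(2\kappa)-1)\ge M^2/(128\kappa)$. ∎

Let $G$ be a graph with $n$ variables. We say that $G$ *realises* operation 6 if each promised input can be turned into a model on $G$ such that:

1. Each variable has at most $2b+1$ states, all entries are at most $n^4$, and each entry depends on at most one input bit.
2. For each $j$, a fixed variable has a fixed state $*$ whose probability is at least $n^{-2}$ if $E_j$ is hit, and at most $n^{-4}$ if it is missed.

In the next two subsections we assume that $\kappa\le M/4$ and $M\ge2^\theta$. We pad the input to exactly $M$ bits with zeros, which are assigned to arbitrary points.

### 5.2 From Boxes to Complete Bipartite Graphs

**Lemma 9.** *The graph $B_{\theta,2M}$ realises operation 6.*

*Proof.* Here $n=2M+\theta$. Give each hub the states $[b]$, so that the hubs together hold a point of $X$. Give each leaf the states $0$ and $*$. There is one leaf for each input bit and one for each box.

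- The leaf for a bit $u$ in the group of $x$ has weights $1$ and $(n^4-1)u$ on the states $0$ and $*$. Its edge to hub $i$ has weight 0 if the leaf is in state $*$ and the hub is not in state $x_i$.
- The leaf for $E_j$ has weights $n$ and $1$. Its edge to hub $i$ has weight 0 if the leaf is in state $*$ and the state of the hub is outside $E_j^i$.

All other entries are 1.

Sum out the leaves. The probability that the hubs hold $x$ is proportional to $\omega(x)(1+1/n)^{d(x)}$, where $d(x)\le M$ is the number of boxes containing $x$, and $\omega(x)$ is $n^4$ if $x$ is marked and 1 otherwise. The second factor lies in $[1,2]$.

The hubs therefore hold a point of $E_j$ with probability at least $1/(2\kappa)$ if $E_j$ is hit. If it is missed, the probability is at most $2\kappa/n^4$, since some point is marked. Multiplying by $1/(n+1)$ gives the probability that the leaf for $E_j$ is in state $*$. As $2\kappa\le n/4$, the required bounds follow. ∎

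### 5.3 From Boxes to Wheels and Paths

A rung and the hubs contain only $|R|+|H|$ variables, which is fewer than $\theta$. To transmit $\theta$ coordinates we let the model select two rungs, and we use both arcs of the wheel between them.

**Lemma 10.** *Every $(\theta;4M+1)$-wheel realises operation 6. For $\theta=1$, so does the path with $4M+1$ variables.*

*Proof.* Name the $\theta$ coordinates of $X$ by $(v,0)$ and $(v,1)$ for $v\in R$, and by $z$ for $z\in H$. Assign rungs $2,4,\dots,2M$ to the input bits and rungs $2M+2,\dots,4M$ to the boxes.

Each hub has the states $[b]$. Each variable of a rung has the states $(t,a)$, with *tag* $t\in\{0,1\}$ and *value* $a\in[b]$. Variables of even rungs also have the state $*$. All factors are $0/1$-valued and express the following constraints, each of which involves one variable or one edge.

- Adjacent variables in a rung are either both in state $*$ or both not. As $R$ is connected, a rung is wholly in state $*$ (it is *active*) or has no variable in that state.
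- Adjacent variables in different rungs have equal states, unless one of them is in state $*$.
- Let rung $i$ belong to a bit $u$ in the group of $x$. It may be active only if $u=1$. If $v_i=*$, then $v_{i-1}=(0,x_{(v,0)})$ and $v_{i+1}=(1,x_{(v,1)})$. If $\psi(z)_i=*$, then $z$ has state $x_z$.
- Let rung $i$ belong to a box $E$. If $v_i=*$, then $v_{i-1}\in\{1\}\times E^{(v,1)}$ and $v_{i+1}\in\{0\}\times E^{(\pi(v),0)}$. If $\psi(z)_i=*$, then $z$ has a state in $E^z$.

The distribution $P$ is uniform on the assignments satisfying these constraints, which we now list.

Along $v_1,\dots,v_{2M+1}$ the tag changes only at active rungs, and each of these changes it from 0 to 1. So at most one input rung is active. In the same way, at most one box rung is active.

If an input rung is active, all tags in rung $2M+1$ are 1. All tags in rung 1, and hence in rung $4M+1$, are 0. So a box rung is active too. The converse holds for the same reason. There are thus two kinds of assignment.

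*No rung is active.* The assignment is determined by rung 1 and the hubs. There is at least one such assignment, and there are at most $(2b)^{|R|}b^{|H|}\le2^\theta\kappa$.

*The rung of one bit $u$, in the group of $x$, and the rung of one box $E$ are active.* The constraints at the first rung determine everything. The copies of $v$ have value $x_{(v,0)}$ before that rung and $x_{(v,1)}$ between the two active rungs. After the second rung they have value $x_{(\pi(v),0)}$, because of the edge $v_m\pi(v)_1$. Hub $z$ has state $x_z$. The constraints at the second rung then say exactly that $x\in E$. So there is one such assignment if $u=1$ and $x\in E$, and none otherwise.

There are at most $M^2+2^\theta\kappa\le n^2$ assignments in total. A variable in the rung of $E_j$ is therefore in state $*$ with probability at least $n^{-2}$ if $E_j$ is hit, and with probability 0 if it is missed.

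For the path, use the same construction with $|R|=1$ and no hubs. Replace the states with tag 0 by a single state that has no value, and force both ends of the path into that state. The only remaining coordinate is $(v,1)$, and the same analysis applies. ∎

### 5.4 Proof of Theorem 1(b)

Since $\theta\le\theta(\mathcal C)$, there is no bound on vertex size under which every graph in $\mathcal C$ has a junction tree with separators of size less than $\theta$.

Let $M$ be large. If $\theta\ge2$, theorem 5 shows that $\mathcal C$ contains $B_{\theta,2M}$ or a $(\theta;4M+1)$-wheel. If $\theta=1$, then $\mathcal C$ contains arbitrarily large connected graphs, and hence contains $B_{1,2M}$ or the path with $4M+1$ variables. Call the resulting graph $G$. It has $n$ variables, where $2M\le n\le5\theta M$.

Let $b$ be the least integer with $b^\theta\ge640\,\ell^\theta S$. Then $\kappa=b^\theta=O(S\log^\theta n)$, with a constant depending only on $\theta$. If $c$ is small enough, the hypothesis on $S$ gives $2b+1\le K$ and $\kappa\le M/4$.

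Take the boxes of lemma 8 and the models of lemma 9 or 10, giving weight 0 to unused states. A program for these models can be simulated with the same space and at most one input bit read per step. For $n\ge8$, an acceptable estimate exceeds $n^{-2}/4$ when the probability is at least $n^{-2}$, and is below $n^{-2}/4$ when it is at most $n^{-4}$. The simulation therefore performs operation 6. By lemma 8 its time is at least
$$\frac{M^2}{128\kappa}=\Omega\!\left(\frac{n^2}{S\log^\theta n}\right).\qquad∎$$

The proof uses only the probabilities of the states $*$. If states are written in binary, with one bit reserved to indicate $*$, these are marginals of single Boolean variables. So the lower bound also applies to Boolean models, as considered in [13].

### 5.5 Large Vertices of High Degree

We now prove theorem 4. The argument follows the known tradeoffs for Fourier transforms [1, 16].

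Give the centre the factor $\Theta(Y)=1+u(Y)$ for $Y\subseteq\Gamma$, where the $u(Y)$ are independent uniform bits. Let the factor at leaf $U$ force $y_U$ to equal $|Y\cap U|$ modulo 2. With $Z=\sum_Y\Theta(Y)$ we have
$$Z\,\bigl(1-2P(y_U=1)\bigr)=\sum_{Y\subseteq\Gamma}(-1)^{|Y\cap U|}\Theta(Y).\tag{2}$$
The right side is an integer and $Z\le2^{w+1}$. Given $Z$, an estimate with error at most $2^{-w-4}$ therefore determines it. The counted outputs are the estimates of $P(y_U=1)$.

Condition on a leaf of a decision tree of depth $h=2^{w-1}$, and take the first $k$ distinct sets $U$ for which it gives estimates. The matrix $\bigl((-1)^{|Y\cap U|}\bigr)_{U,Y}$ has $k$ orthogonal rows, so it has $k$ independent columns. Replacing each of their indices $Y$ by $Y\triangle V$ only changes the signs of rows, so the columns remain independent. Averaging over $V$ gives a choice for which at least $k/2$ of these columns correspond to unread bits.

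Fix all the other bits, and a proposed value of $Z$. At most one setting of the bits in these independent columns satisfies the $k$ equations (2). Summing over the values of $Z$, the $k$ estimates are all correct with probability at most $\varepsilon=2^{w+1-k/2}$.

Take $k=2S+4w+8$, so that $|\mathcal F|2^S\varepsilon\le1/8$. Fix the random choices of the program so that all its estimates are correct on at least $2/3$ of the inputs. As in lemma 8, it suffices to test the first $k$ outputs of each stage, and lemma 7 with $Y=|\mathcal F|$ gives the theorem. ∎

## 6 Details of the Architecture

In this section we prove theorem 3, leaving the error analysis to section 7. We combine the local operation of Pasteris [13] with the checkpointing of Binder, Murphy and Russell [4], applied along heavy paths.

Let $\Delta_\Gamma$ be the separator between $\Gamma$ and its parent, and let it be empty at the root. Let $\Psi_\Gamma$ be the product of the factors at $\Gamma$ and the messages from its children. The message $M_\Gamma$ is the marginal of $\Psi_\Gamma$ on $\Delta_\Gamma$. The marginals of $P$ satisfy
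$$P_\Gamma(Y)=P_{\Delta_\Gamma}(Y\cap\Delta_\Gamma)\,\frac{\Psi_\Gamma(Y)}{M_\Gamma(Y\cap\Delta_\Gamma)},\tag{3}$$
where the fraction is taken to be 0 if $\Psi_\Gamma(Y)=0$.

### 6.1 Sweeping a Vertex

We store messages by their logarithms, so that products become sums. A function $f$ on $\mathcal P(\Delta)$ has a Möbius transform $f'$ with $f(Y)=\sum_{U\subseteq Y}f'(U)$. Let $a$ be the sum of the transforms of the children's messages, each extended by zero to $\mathcal F(\Gamma)$. The logarithm of the product of these messages at $Y\subseteq\Gamma$ is then
$$A(Y)=\sum_{U\in\mathcal F(\Gamma),\ U\subseteq Y}a(U).$$

For a table $\rho$ on $\mathcal P(\Gamma)$, put $\rho^*(U)=\sum_{Y\supseteq U}\rho(Y)$. The marginal of $\rho$ on $\Delta$ is recovered from the values of $\rho^*$ on $\mathcal P(\Delta)$ by Möbius inversion. Either transform on $\Delta$ takes $O((|\Delta|+1)2^{|\Delta|})$ operations. These are the fast product and inclusion-exclusion formats used in [13]. A related space-efficient transform appears in [3].

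**Lemma 11 (after [13]).** *Given $a$, one can visit every $Y\subseteq\Gamma$, obtain $A(Y)$, accept a value $\rho(Y)$, and finish with $\rho^*$ on $\mathcal F(\Gamma)$. This takes $O((|\Gamma|+1)2^{|\Gamma|})$ arithmetic and dictionary operations and stores $O((|\Gamma|+1)|\mathcal F(\Gamma)|)$ values.*

*Proof.* The case $\Gamma=\emptyset$ is immediate. Otherwise pick $v\in\Gamma$. For the members $U$ of the family that avoid $v$, put $a_0(U)=a(U)$ and $a_1(U)=a(U)+a(U\cup\{v\})$, reading missing values as 0. Recurse on $\Gamma\setminus\{v\}$, with $a_0$ for the sets $Y$ that avoid $v$ and then with $a_1$ for those that contain it. From the two results put $\rho^*(U)=\rho_0^*(U)+\rho_1^*(U)$, and $\rho^*(U\cup\{v\})=\rho_1^*(U)$ where this is needed.

At depth $i$ there are $2^i$ calls, each handling at most $\min(|\mathcal F(\Gamma)|,2^{|\Gamma|-i})$ sets. Only one call at each depth is open at a time. ∎

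We call this procedure a *sweep*.

### 6.2 Traversing the Tree

At each internal vertex, call a child with the largest subtree *heavy* and the other children *light*. The heavy edges divide $J$ into *heavy paths*, each ending at a leaf. A path from the root contains at most $\log N$ light edges.

**Algorithm 12.** The following procedures compute messages.

1. COLLECT$(\Gamma)$ is given the message of the heavy child, if there is one, and initialises $a$ to its transform (or to zero). For each light child in turn, it calls UP, adds the transform of the result to $a$, and discards the result.
2. STEP$(\Gamma)$ calls COLLECT$(\Gamma)$ and accumulates $M_\Gamma$ in one sweep.
3. UP$(\Gamma)$ applies STEP to the heavy path of $\Gamma$, from its leaf up to $\Gamma$, keeping only the latest message.

**Algorithm 13.** Let $\Gamma_1,\dots,\Gamma_r$ be a heavy path, listed downwards. DOWN$(i,j)$ is given the marginal on $\Delta_{\Gamma_i}$. If $j<r$, it is also given $M_{\Gamma_{j+1}}$ and it returns the marginal on $\Delta_{\Gamma_{j+1}}$.

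1. If $i<j$, let $k=\lfloor(i+j)/2\rfloor$. Apply STEP to $\Gamma_j,\dots,\Gamma_{k+1}$ to obtain $M_{\Gamma_{k+1}}$. Call DOWN$(i,k)$ and pass its result to DOWN$(k+1,j)$.
2. If $i=j$, call COLLECT$(\Gamma_i)$ and sweep once to obtain $M_{\Gamma_i}$. Sweep again with $\rho=P_{\Gamma_i}$, computed from (3), accumulating and printing the marginals of the variables of $\Gamma_i$. For each child in turn, recover and print the marginal on its separator. If the child is light, call DOWN on its whole heavy path.

The architecture calls DOWN on the heavy path of the root. Its correctness follows from (3) by induction down the tree.

Apart from recursive calls, processing $\Gamma$ once takes time $\tilde O\bigl(2^{|\Gamma|}+\sum_{\Gamma'}2^{|\Delta_{\Gamma'}|}\bigr)$, where $\Gamma'$ ranges over its children. These quantities sum to $\tilde O(N)$ over the tree.

Consider a call of DOWN, leaving aside the calls of DOWN that it makes. It processes $\Gamma$ at most a constant number of times. It does so only if its segment contains the lowest vertex of that heavy path that is $\Gamma$ or an ancestor of $\Gamma$. There are $O(\log N)$ such segments on each of $O(\log N)$ heavy paths. The total time is hence $\tilde O(N)$.

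At any moment $O(\log^2N)$ calls of DOWN and $O(\log N)$ calls of UP are open. Each holds $O(1)$ tables with at most $\Lambda(J)$ entries, and at most one sweep is in progress. With $O(\log N)$-bit entries, the space is $\tilde O(\Lambda(J))$.

### 6.3 Proof of Theorem 1(a)

If $\theta=0$, the vertices of the tree are independent models with at most $q$ variables each, and direct enumeration suffices.

Otherwise, write each variable as $\lceil\log K\rceil$ Boolean variables, giving weight 0 to unused codes. For each original variable, attach a leaf consisting of its Boolean variables, so that its marginal is a separator marginal. Then $n\le N\le 2n(2K)^q$. Each vertex has at most $q^2$ factors and at most $2^q$ distinct separators, so $\Lambda(J)\le2^q(2K)^\theta$. Now apply theorem 3 with $d=3$. ∎

## 7 A Note on Zeros and Rounding

The transforms of section 6 involve subtraction, so we arrange for them to be exact. Let $\delta$ be a power of 2 of order $N^{-d-3}$. We represent an entry of a message by the pair $(1,0)$ if it is zero. Otherwise we use $(0,\lambda)$, where $\lambda$ approximates its logarithm by a multiple of $\delta$.

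The transforms of messages are carried out exactly in the group $\mathbb Z\times\delta\mathbb Z$. A product is zero precisely when the first coordinate of the corresponding sum is positive. All numbers have magnitude $N^{O(1)}$, and so take $O(\log N)$ bits.

In computing $M_\Gamma$ we round only the logarithms of factor entries and the results of the operation $(x,y)\mapsto\log(2^x+2^y)$. Each can be evaluated to within $\delta$ in polylogarithmic time. The latter operation does not increase the larger of the errors in its arguments. So the error in the logarithms of $M_\Gamma$ exceeds the sum of the errors of the children by $O(2^{|\Gamma|}\delta)$, and is $O(N\delta)$ everywhere. The computed fraction in (3) is therefore within a factor $1\pm O(N\delta)$ of the true one, and its zeros are exact.

In the second sweep of algorithm 13 we round each $\rho(Y)$ to a non-negative multiple of $\delta$. The computation of $\rho^*$ and of the separator marginals is then exact.

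Suppose that the marginal on $\Delta_\Gamma$ has error $\eta$ in the $\ell_1$ norm. For each assignment to $\Delta_\Gamma$, the true fractions in (3) sum to at most 1. The $\ell_1$ error of $\rho$ is hence at most $\eta+O((1+\eta)N\delta)$, and marginalisation does not increase it. The tree has depth at most $N$, so every printed marginal has error $O(N^2\delta)$. Choosing the constant in $\delta$ small enough makes this at most $N^{-d}$, which completes the proof of theorem 3. ∎
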